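# The Complexity of Exactly Solving Alarmed Patrolling Games with Two or Three Possible Numbers of Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the patrolling game of De Nittis and Gatti, in which one patroller, informed by a perfect alarm system, faces up to $k$ sequential attacks on a graph. When $k$ is fixed and known, the game is solvable in polynomial time. We ask whether this survives when the Defender has only a prior over a fixed set of values of $k$. Throughout, penetration times are written in unary and target values in binary.

For every fixed $k\ge4$ we prove the following. If the Attacker has $k$, $k+1$ or $k+2$ resources, comparing the value of the game with a given rational is PSPACE-complete. If he has $k$ or $k+1$ resources, the problem is polynomial-time Turing equivalent to PosSLP, the problem of deciding the sign of an arithmetic circuit, and the value can have exponentially many digits. The lower bounds hold for the uniform prior, undirected graphs with unit edges, and a Defender who chooses her starting vertex. They concern exact solutions: for any fixed set of types, the value can be approximated within an additive $\epsilon$ in time polynomial in the input and in $1/\epsilon$.

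## 1 Introduction

This paper concerns a *Defender* who moves one patroller on a graph and an *Attacker* who watches the patroller and strikes several targets at times of his choice. Every attack raises an alarm, so the Defender knows how many attacks have occurred. She does not know how many are still to come.

De Nittis and Gatti [8] introduced this game and gave a polynomial-time algorithm for a fixed, known number of attacking resources. They showed that a guess that is wrong by one resource can be arbitrarily inefficient. They also remarked, without proof, that replacing the guess with a prior makes the computation harder. We determine how much harder it becomes when the prior has two or three consecutive values, all at least four.

### 1.1 Motivating Scenario

Suppose a guard is told that a group of four or five intruders is approaching. An alarm sounds and she sets off towards it. Some points on her way are dangerous if the group has four members, and others are dangerous if it has five. Since the intruders know their own number, their decision to wait is itself informative, and the guard may need to randomize her route.

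One might expect this to cost little more than solving two ordinary games. We show that the guard's problem can simulate any arithmetic circuit, and that allowing a sixth intruder lets it simulate any polynomial-space computation.

### 1.2 Original Contributions

Call the number of the Attacker's resources his *type*. For every fixed $k\ge4$, with unary penetration times, we obtain three results.

- With types $\{k,k+1\}$, comparing the value with a rational is polynomial-time Turing equivalent to PosSLP (Theorem 2).
- With the same types, the value can need exponentially many binary digits. On those instances, every optimal strategy with rational probabilities uses a probability of exponential length (Theorem 3). This needs no complexity assumption.
- With types $\{k,k+1,k+2\}$, the comparison is PSPACE-complete (Theorem 4).

Hence the exact algorithm of [8] extends to the decision problem with two types if and only if PosSLP is in P. It extends to three types if and only if P = PSPACE. The NP-hardness result in [8] needs an unbounded number of attacks, whereas six suffice here. Additive approximation remains tractable for any fixed set of types (Proposition 1).

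The lower bounds share one tool (Theorem 1). Any circuit that builds convex sets in dimension two or three by convex hulls and axis-parallel cuts can be realized as a patrolling game, with one type per coordinate.

### 1.3 Structure of the Paper

Section 2 reviews earlier work, and Section 3 recalls the model and the results we use. Section 4 defines the Bayesian problem. Section 5 turns circuits into patrolling games. Sections 6 and 7 treat two and three types, Section 8 treats approximation, and Section 9 concludes. Appendix A lists the notation.

## 2 State of the Art

We first discuss patrolling and then the work closest to our techniques.

### 2.1 Patrolling Security Games

Without alarms, deciding whether one vehicle can meet all revisit deadlines forever is PSPACE-complete [11]. There, every target carries a running deadline, so there are exponentially many configurations. With alarms, responding to one attack is NP-hard when a signal may come from many targets [4]. Responding to an unbounded number of precisely located attacks is also NP-hard [8].

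In our setting only a constant number of deadlines ever run, and the game has polynomially many configurations. We know of no earlier lower bound for it.

### 2.2 Related Works

**Incomplete information.** Optimal commitment in Bayesian games is NP-hard when the number of types is part of the input [7]. Zero-sum games with perfect recall can be solved in time polynomial in the game tree [12], but our tree is given only implicitly. Describing the uninformed player by the payoff vectors she can guarantee is classical [3].

**Multiple objectives.** Chen et al. [6] analyze such sets of vectors through convex hulls and intersections. They prove PSPACE-hardness for stochastic games with an unbounded number of objectives, and they give approximation algorithms. Lemma 1 and Proposition 1 adapt this standard approach. Zhang, Cheng and Conitzer [14] solve exactly, in polynomial time, a related finite-horizon problem in which one agent may stop the process.

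**Arithmetic in games.** Simulating arithmetic circuits with complementary probabilities goes back to Etessami and Yannakakis [9]. Asadi and Chatterjee [2] use values centered at $1/2$ to prove PosSLP-hardness for concurrent games. We use the same representation of numbers, but our game has no simultaneous moves and no chance move after the type is drawn. Our gates are ruler constructions in the tradition of von Staudt. Section 7 also uses the familiar lifting of numbers to a parabola.

## 3 Background

### 3.1 Basic Model

We use the model of [8]. An instance consists of a connected undirected graph with unit edges and a set of vertices called *targets*. Target $t$ has a rational value $\pi(t)\in(0,1]$, written in binary, and a positive integer penetration time $d(t)$, written in unary.

The Defender $\mathcal D$ first places the patroller at a vertex $x_0$. At each turn $\tau=0,1,\dots$, the Attacker $\mathcal A$, who has seen $x_0,\dots,x_\tau$, attacks a possibly empty set of targets and spends one resource on each. Then $\mathcal D$ sees the attacks and chooses $x_{\tau+1}$ equal or adjacent to $x_\tau$.

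An attack on $t$ launched at turn $\tau$ is *caught* if $x_{\tau'}=t$ for some $\tau\le\tau'\le\tau+d(t)$. Otherwise $t$ is *lost*, and $\mathcal D$ pays $\pi(t)$ to $\mathcal A$. A target may be attacked again after a catch, but it can be lost only once. We exclude attacks on targets that are lost or already under attack, since they add nothing to the loss and $\mathcal D$ could ignore them.

### 3.2 Previous Results

PosSLP asks whether a straight-line program over $+,-,\times$, starting from $0$ and $1$, computes a positive integer. It lies in the counting hierarchy [1] and is not known to lie in NP.

**Fact 1** ([1]). *A decision problem solvable in polynomial time with unit-cost exact rational arithmetic and comparisons belongs to $\mathsf P^{\mathrm{PosSLP}}$.*

In a *subset-sum game*, we are given pairs $\{a_1,a_1'\},\dots,\{a_n,a_n'\}$ of natural numbers and a goal $a^*$, all in binary. A universal and an existential player alternate, the $j$-th move selecting one number from the $j$-th pair. The existential player wins if the selected numbers sum to $a^*$.

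**Fact 2** ([10, Lemma 2], following [13]). *Deciding whether the existential player wins a subset-sum game is PSPACE-complete.*

### 3.3 New Challenge

Table 1 places our results next to the known one.

| Types ($k\ge4$ fixed) | Exact comparison of the value | Source |
|---|---|---|
| $\{k\}$ | polynomial time | [8] |
| $\{k,k+1\}$ | equivalent to PosSLP | Theorem 2 |
| $\{k,k+1,k+2\}$ | PSPACE-complete | Theorem 4 |

*Table 1: Complexity by set of types.*

## 4 Problem Formulation

### 4.1 Bayesian Setting

Fix a finite set $K$ of positive integers. The type $\kappa\in K$ is drawn from a prior $P$ and revealed only to $\mathcal A$. A strategy $\sigma$ of $\mathcal D$ assigns to each history a distribution over her actions. As usual, she may equivalently make private random choices in advance.

Let $\ell_\kappa(\sigma)$ be the supremum of the expected loss over all Attacker strategies that use at most $\kappa$ resources. Deterministic Attacker strategies suffice for this supremum. The *value* of the game is
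$$\inf_\sigma\sum_{\kappa\in K}P(\kappa)\,\ell_\kappa(\sigma).$$

**Definition 1** (Bayesian Patrolling problem, BP($K$)).

- INSTANCE: a patrolling instance, a rational prior on $K$, and a rational threshold;
- QUESTION: is the value at most the threshold?

### 4.2 Guarantee Sets

For a vector $o$, write ${\uparrow}o=\{u:u\ge o\}$. The *guarantee set* of an instance is
$$\mathcal S=\{u\in\mathbb R^K:\text{some }\sigma\text{ has }\ell_\kappa(\sigma)\le u_\kappa\text{ for all }\kappa\in K\}.$$
The value is the infimum of $\sum_\kappa P(\kappa)u_\kappa$ over $\mathcal S$.

Let $k^*=\max K$. It is convenient to give every type $k^*$ resources and to set the payoff of type $\kappa$ to zero on plays that use more than $\kappa$. This leaves $\ell_\kappa$ unchanged, because $\mathcal A$ does at least as well by ceasing to attack as by exceeding $\kappa$.

A *state* $\xi$ records, at the start of a turn, the patroller's position, the ongoing attacks with their remaining times, the lost targets, and the number of resources spent. For fixed $K$ there are polynomially many states. Let $\mathcal S(\xi)$ be the guarantee set from $\xi$, counting the targets already lost. Then $\mathcal S$ is the convex hull of the sets of the initial states.

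For a set $X$ of targets that may be attacked at $\xi$, let $Q(\xi,X)$ be the convex hull of the sets $\mathcal S(\xi')$, over the states $\xi'$ reachable by attacking $X$ and making one move. We make one exception. If no attack is ongoing, call $\xi$ *quiet* and put $Q(\xi,\emptyset)={\uparrow}o_\xi$, where $o_\xi$ is the payoff vector when no further attack occurs.

**Lemma 1.** *For every state, $\mathcal S(\xi)=\bigcap_XQ(\xi,X)$. This recursion is acyclic.*

*Proof.* Each transition used in the recursion either spends a resource or decreases the total remaining time of the ongoing attacks. So the recursion is acyclic, and we may assume inductively that the sets $\mathcal S(\xi')$ are convex.

After $X$, the Defender chooses a distribution over moves and a continuation for each move. The Attacker sees the move, so the worst-case payoff of each type is the average of its worst-case payoffs in the continuations. Thus the vectors she can guarantee after $X$ form the convex hull of the sets $\mathcal S(\xi')$. She sees $X$ and can answer each $X$ separately. This proves the formula when $\xi$ is not quiet.

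At a quiet state, $\mathcal A$ may attack immediately or never, which gives the inclusion $\subseteq$. Conversely, $\mathcal D$ guarantees any vector of the intersection by standing still until the next attack. $\square$

## 5 From Convex Circuits to Patrolling Games

**Definition 2** (Convex circuit). A *convex circuit* in dimension $m$ is a sequence of subsets of $\mathbb R^m$, each of one of the following forms:

- an *input* ${\uparrow}o$, with $o$ rational;
- a *hull* $\operatorname{conv}(S\cup S')$ of two earlier sets;
- a *cut* $S\cap\{u_i\ge a\}$ of an earlier set, with $a$ rational.

The last set is the *output*.

Every such set is a nonempty polytope plus the nonnegative orthant. Applying an increasing affine map to each coordinate turns a convex circuit into another convex circuit.

**Theorem 1.** *Fix $k\ge4$ and $m\in\{2,3\}$, and let $K=\{k,\dots,k+m-1\}$. Given a convex circuit in dimension $m$ with output $S$, one can compute in polynomial time a patrolling instance, a rational $\alpha>0$ and a rational vector $o$ such that $\mathcal S=\alpha S+o$.*

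Call an affine function *positive* if all its linear coefficients are strictly positive. Rescaling the coordinates makes these coefficients equal, so Theorem 1 has the following consequence.

**Observation 1.** *For $K$ as in Theorem 1, deciding whether a positive rational affine function has minimum at most $0$ on the output of a convex circuit reduces to BP($K$) with the uniform prior.*

The rest of this section proves Theorem 1 through three lemmas.

### 5.1 A Stopping Game

By a translation and a common scaling, assume that all constants of the circuit lie in $[0,1]$. Create one node per gate, with arcs to its arguments. Label an input ${\uparrow}o$ by $o$ and a hull by $0$. Label a cut $u_i\ge a$ by the vector with $a$ in position $i$ and zeros elsewhere.

Delete the nodes unreachable from the output. Add a *root* with an arc to the output and a *sink* with arcs from the inputs. Subdivide arcs so that the nodes form layers $1,\dots,L$, from root to sink, with every arc joining consecutive layers. All new nodes have label $0$. Denote the label of $v$ by $f(v)$.

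Let $\mu$ be a distribution over root–sink paths. A *stopping rule* selects one node of the path, deciding at each node from the prefix seen so far. Let $F_i(\mu)$ be the largest expected value of $f_i$ at the selected node, over all stopping rules.

**Lemma 2.** *$S=\{u:u\ge F(\mu)\text{ for some }\mu\}$.*

*Proof.* Define $S(v)$ as the right-hand side for paths starting at $v$. At the sink it is ${\uparrow}0$. Elsewhere, let $\mu(v')$ be the probability that the next node is $v'$, and let $\mu_{v'}$ be the conditional distribution. Then
$$F_i(\mu)=\max\Big\{f_i(v),\ \sum_{v'}\mu(v')F_i(\mu_{v'})\Big\}.$$
By induction, $S(v)={\uparrow}f(v)\cap\operatorname{conv}\bigcup_{v'}S(v')$. All sets of the circuit lie in ${\uparrow}0$, so this recursion evaluates the circuit. $\square$

### 5.2 The Patrolling Instance

The intended play is as follows. A first attack forces the patroller to cross the layered graph. The Attacker "stops" at a node by attacking a cluster of targets that is vulnerable only there. His remaining resource takes the target that the patroller left behind.

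*Mapping.* If $m=2$, append a zero third coordinate to every label. For $i=1,2,3$ put $\kappa_i=k+i-1$, and let
$$\delta=10(k-3),\qquad \Lambda=(k+4)\delta,\qquad b_i=(\kappa_i+1)\delta+g_i,\qquad (g_1,g_2,g_3)=(0,4,6).$$
We describe the target values multiplied by $\Lambda$. Note that $b_i+1\le(\kappa_i+2)\delta\le\Lambda$.

There are *clusters* $C_1,\dots,C_N$, each consisting of $k$ targets called *prizes*. Every node $v$ other than the root *owns* one cluster $C_h$, whose label is $f(v)$ and whose *level* $j_h$ is the layer of $v$. Two further *guard clusters* have no owner, level $L$ and label $(1,1,1)$.

The prizes of a cluster with label $f$ have values $\delta+e_1,\dots,\delta+e_k$, where
$$(e_1,\dots,e_k)=(11,\ 10+f_1,\ \underbrace{10,\dots,10}_{k-4},\ 4+f_2-f_1,\ 2+f_3-f_2).$$
This sequence is positive and nonincreasing, and it satisfies
$$3\delta+\sum_{l=2}^{\kappa_i-2}(\delta+e_l)=b_i+f_i\qquad(i=1,2,3).\tag{1}$$

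Put $c_h=hL$, $c=(k+2)NL$ and $H=2(k+2)c$. Make the layered graph undirected, keep the word *node* for its vertices, and add the following. All added paths have new interior vertices.

1. The *home* $s$ lies in layer $0$ and is adjacent only to the root.
2. A path of length $H-L$ joins the sink to the *hub* $q$, in layer $H$. A path of length $c$ joins $q$ to the *bait* $t^*$, in layer $H+c$.
3. Each prize $t\in C_h$ lies in layer $H-c_h$ and is joined to $q$ by an *arm* of length $c_h$.
4. For each prize $t\in C_h$ and each node $v$ in a layer $j\le j_h$, except the owner of $C_h$, a *lane* of length $H-c_h-j$ joins $v$ to $t$.
5. Each of $k+2$ *decoys*, in layer $H+c+2$, is joined to $t^*$ by a path of length $2$.

The targets are listed in Table 2.

| Target | Value | Penetration time |
|---|---|---|
| bait $t^*$ | $\Lambda$ | $H+c$ |
| home $s$ | $3\delta$ | $1$ |
| $l$-th prize of $C_h$ | $\delta+e_l$ | $H+2c+3c_h-j_h-1$ |
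| decoy | $\delta$ | $1$ |

*Table 2: Targets of the instance.*

The instance has polynomial size. Every edge joins consecutive layers, so each move *ascends*, *descends* or *waits*. Every arm or lane ending in $C_h$ has length at least $c_h$, so two prizes of $C_h$ are at distance $2c_h$.

**Lemma 3.** *For every $\sigma$ there is a distribution $\mu$ such that $\ell_{\kappa_i}(\sigma)\ge b_i+F_i(\mu)$ for all $i$.*

*Proof.* Run $\sigma$ against the Attacker who attacks $t^*$ at turn $0$ and does nothing else. Record the nodes visited, ignoring waits, until the patroller reaches the sink or *deviates*. A deviation is a placement other than $s$ or the root, a step into a lane, or a move after which $t^*$ cannot be reached in time. Complete the recorded prefix to a root–sink path in a fixed way, and let $\mu$ be the law of this path.

From $s$ or the root, the patroller has at most one spare turn to reach $t^*$. A descent costs two turns and is therefore a deviation. So the recorded prefix is indeed a directed path.

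Fix $i$ and a stopping rule. Since the root has label $0$, we may assume that the rule does not stop there. We describe a strategy with $\kappa_i$ resources.

If $x_0$ is neither $s$ nor the root, $\mathcal A$ attacks $s$ and $\kappa_i-1$ decoys at distance at least $2$ from $x_0$. These exist because at most one decoy is closer. He gains $(\kappa_i+2)\delta\ge b_i+1$.

Otherwise he attacks $t^*$ at turn $0$ and reserves one resource to attack $s$ when the patroller reaches $t^*$. He uses the other $\kappa_i-2$ resources simultaneously, on the first $\kappa_i-2$ prizes of one cluster $C_h$, at the first of these events:

- The patroller reaches a node at which the rule stops. Then $C_h$ is the cluster of that node.
- The patroller steps into a lane before reaching the sink. Then $C_h$ is a guard cluster that does not contain the end of the lane.

If $t^*$ is lost, he gains $\Lambda\ge b_i+1$. Suppose that it is saved. The patroller then never descends before reaching $t^*$, so one of the two events occurs. At that moment she is in a layer $j\le j_h$, and no ascending path from her position meets $C_h$.

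She needs at least $H+c-j$ turns to reach $t^*$, another $c+c_h$ to reach one prize of $C_h$, and another $2c_h$ to reach a second. The total is $H+2c+3c_h-j$, which exceeds the penetration time. She therefore saves at most one attacked prize, and she loses $s$. By (1), $\mathcal A$ gains at least $b_i$ plus the $i$-th coordinate of the label of $C_h$.

Until the rule stops or the patroller deviates, this play can be coupled with the run that defines $\mu$. If the rule stops at $v$ before any deviation, the gain is at least $b_i+f_i(v)$. Otherwise it is at least $b_i+1$. All labels are at most $1$, so taking expectations proves the lemma. $\square$

**Lemma 4.** *For every $\mu$ there is a strategy $\sigma$ such that $\ell_{\kappa_i}(\sigma)\le b_i+F_i(\mu)$ for all $i$.*

*Proof.* Call an attack on the bait or on a prize *remote*. The Defender waits at $s$ until the first remote attack and never reacts to other attacks. If no remote attack occurs, she loses at most $\kappa_i\delta\le b_i$. Otherwise, number the turns so that the first one occurs at turn $0$.

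*The strategy.* She draws a path from $\mu$, ascends along it at one layer per turn, and continues to $q$. There is one exception: if she stands at a node that has a lane to a prize under attack, she takes such a lane, catches that attack, and ascends the arm to $q$. Either way she reaches $q$ at turn $H$.

From then on she makes round trips from $q$ to single targets, each lasting at most $2c$ turns. Call an attack *early* if it was launched before turn $H$. Let $Y$ be the set of prizes with an early attack still ongoing. No remote attack has expired yet. Her first trips are as follows.

- If there was no early attack on $t^*$, she visits all of $Y$. She finishes by turn $H+2(k+2)NL=H+2c$, which is in time for every prize.
- Otherwise she visits $t^*$ first, at turn $H+c$, and is back at $q$ at turn $H+2c$. She then saves two prizes of $Y$ if she can. If she cannot, she saves the most valuable one, if any.

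After these trips she answers later remote attacks in order of arrival. There are at most $k+2$ trips in the whole play, lasting at most $H$ turns in total. Hence all later remote attacks are caught. In particular, $t^*$ is never lost.

We need three facts about her options at turn $H+2c$.

(a) She can save any single prize of $C_h$, since $2c_h\ge j_h+1$.

(b) She can save a prize of $C_h$ and then one of $C_{h'}$ when $h<h'$. She reaches the second at turn $H+2c+2c_h+c_{h'}\le H+2c+3c_{h'}-2L$, which is in time.

(c) She can save two prizes of $C_h$ if one was attacked after turn $j_h$. She visits that one second, at turn $H+2c+3c_h$.

*The loss.* If all remote attacks are caught, at most $\kappa_i-1$ targets are lost, all among the home and the decoys. The loss is at most $3\delta+(\kappa_i-2)\delta\le b_i$.

If at least three attacks are caught, the loss is at most $3\delta+(\kappa_i-4)(\delta+11)$. This is at most $b_i$, because $11(k+i-5)\le20(k-3)+g_i$ for $k\ge4$.

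Suppose neither case holds. Then $t^*$ was attacked early, $|Y|\ge2$, no lane was taken, and only one prize of $Y$ was saved. By (b) and (c), $Y$ lies in one cluster $C_h$ and was entirely attacked by turn $j_h$.

At turn $j_h$ the patroller stood at a node $v$ of layer $j_h$ and took no lane, so $v$ owns $C_h$. At turn $j_h-1$ she stood at a node with lanes to all of $C_h$ and took none. Hence the first attack on any prize was launched exactly when she stood at $v$.

In this case two attacks are caught, and the first prize of $C_h$ is not lost. At most $\kappa_i-2$ targets are lost, all among the home, the other prizes of $C_h$, and the decoys. Their total value is at most the left-hand side of (1), that is, $b_i+f_i(v)$.

Finally, a deterministic Attacker strategy defines a stopping rule: stop at the node where the patroller stands when a prize is first attacked, and at the sink if there is no such node. On every play the loss is at most $b_i$ plus the value of $f_i$ at the selected node. Taking expectations proves the lemma. $\square$

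After the target values are divided by $\Lambda$, Lemmas 2–4 give $\mathcal S=(S+(b_1,\dots,b_m))/\Lambda$. This proves Theorem 1. $\square$

## 6 Facing Two Types

**Theorem 2.** *For every fixed $K$ with $|K|=2$, BP($K$) belongs to $\mathsf P^{\mathrm{PosSLP}}$. For every fixed $k\ge4$, PosSLP many-one reduces to BP($\{k,k+1\}$) with the uniform prior.*

Section 6.1 builds arithmetic gates, and Section 6.2 completes the proof.

### 6.1 Arithmetic with Hulls and Cuts

In this section a *frame* is a pair of coordinates $(x,y)$ that are increasing affine functions of $u_1$ and $u_2$, respectively. A line has *steepness* $\beta$ if its slope is $-\beta$.

A set has *corner $p$ with steepness $\beta$* if it contains $p$, lies weakly to the right of $p$, and lies weakly above the line of steepness $\beta$ through $p$. The same then holds for any larger steepness. A set *stores* $w$ if it has corner $(0,w)$ with steepness $1$. In that case the minimum of $x+y$ on the set is $w$.

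We repeatedly use the following remark. Suppose $p\in S$, $p'\in S'$, and both sets lie weakly above the line $pp'$. Cutting their hull at an abscissa between $p$ and $p'$ gives a set with a corner on the segment $pp'$ and with the steepness of that line.

**Lemma 5.** *From sets storing $w$ and $w'$ in a common frame, a constant number of gates produce a set storing*

1. *$w+w'$, or $(w+w')/2$, if $w,w'\in[0,1]$;*
2. *$ww'$, if $w,w'\in[1/4,1]$.*

*The result is stored in a new frame, obtained from the old one by a fixed rational map that depends only on the operation.*

*Proof.* Let a set store $w\in[0,1]$, and let $2\eta-1\ge2\alpha>0$. To *slide it by $(\alpha,\eta)$*, take its hull with ${\uparrow}(-2\alpha,2\eta)$ and cut by $x\ge-\alpha$. The line from $(-2\alpha,2\eta)$ to $(0,w)$ has steepness between $1$ and $\eta/\alpha$. By the remark, the result has corner $(-\alpha,\eta+w/2)$ with steepness $\eta/\alpha$.

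*Sum.* Slide the two sets by $(1,2)$ and $(2,5)$. The corners become $(-1,2+w/2)$ and $(-2,5+w'/2)$, both with steepness $5/2$. The line through them has steepness $3+(w'-w)/2\in[5/2,7/2]$, so both sets lie above it.

Take the hull and cut by $x\ge-3/2$. The result has corner $(-3/2,\ 7/2+(w+w')/4)$ with steepness $4$. It stores $w+w'$ in the frame $(16x+24,\ 4y-14)$. Halving both new coordinates gives the average.

*Product.* Slide the sets by $(1,4)$ and $(15/16,2)$. This gives sets $S_1$ and $S_2$ with corners
$$p_1=(-1,\ 4+w/2),\qquad p_2=(-15/16,\ 2+w'/2),$$
both with steepness $4$. Let $o=(-1,5)$. The line $op_2$ has steepness $\beta=48-8w'\in[40,48]$, so $S_2$ lies above it. Put
$$S_3=\operatorname{conv}(S_2\cup{\uparrow}o)\cap\{y\ge4\}.$$
This set contains $p_3=(-1+1/\beta,\ 4)$. It lies above the lines of steepness $0$ and $\beta$ through $p_3$, and hence above every line through $p_3$ of intermediate steepness.

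The line $p_1p_3$ has steepness $\beta w/2\in[5,24]$, so both $S_1$ and $S_3$ lie above it. Take their hull and cut by $x\ge-1+1/48$. The result has a corner with steepness $24$ at height
$$4+\frac w2-\frac{\beta w}{96}=4+\frac{ww'}{12}.$$
It stores $ww'$ in the frame $(288x+282,\ 12y-48)$. $\square$

### 6.2 Equivalence with PosSLP

*Proof of Theorem 2.* We treat the two directions separately.

*Hardness.* Extend the given straight-line program so that it computes $1-M$ in place of its output $M$. We process its instructions while maintaining a common frame and a number $\gamma>0$ with the following property. For every integer $a$ computed so far, including $0$ and $1$, we have $|\gamma a|\le1/2$, and two sets store
$$w^{\pm}(a)=(1\pm\gamma a)/2\in[1/4,3/4].$$
Initially $\gamma=1/2$ and the sets are inputs.

For an instruction $a+a'$, average $w^\pm(a)$ with $w^\pm(a')$. For a subtraction, first exchange the two sets of $a'$. Carry every earlier integer into the new frame by adding $0$ to it. This replaces $\gamma$ by $\gamma/2$.

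For an instruction $a\cdot a'$, use one round of products and one round of sums to store
$$w^+(a)\,w^\pm(a')+w^-(a)\,w^\mp(a')=(1\pm\gamma^2aa')/2.$$
Carry every earlier integer by multiplying it by $1$. This replaces $\gamma$ by $\gamma^2$.

The reduction never writes $\gamma$ down. Each frame is a composition of linearly many fixed rational affine maps, so the circuit and its constants have polynomial size. On the set storing $w^+(1-M)$, the positive function $x+y-1/2$ has minimum $\gamma(1-M)/2$. This is at most $0$ exactly when $M>0$. Observation 1 completes the reduction.

*Membership.* We evaluate the recursion of Lemma 1 with exact arithmetic. Hulls and intersections in the plane take polynomially many operations in the number of vertices. By Fact 1, it suffices to bound this number polynomially.

Let $V_n$ be the set of all vertices of the polygons $\mathcal S(\xi)$, over states with at least $n$ resources spent. Thus $V_{k^*+1}=\emptyset$. Consider a state $\xi$ with exactly $n$ resources spent. For each of the polynomially many sets $X\neq\emptyset$, the polygon $Q(\xi,X)$ has its vertices in $V_{n+1}$, and so it has at most $|V_{n+1}|+1$ sides. Each side contains at most two vertices of $\mathcal S(\xi)$.

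A vertex of $\mathcal S(\xi)$ on none of these sides is a vertex of $Q(\xi,\emptyset)$. It is therefore either $o_\xi$ or a vertex of a polygon computed earlier. Summing the new vertices over all states gives
$$|V_n|\le\mathrm{poly}\cdot(|V_{n+1}|+1).$$
Since $k^*$ is fixed, $|V_0|$ is polynomial. $\square$

The polygons have few vertices, but their coordinates can be very long.

**Theorem 3.** *Fix $k\ge4$ and the uniform prior on $\{k,k+1\}$. There are instances of size polynomial in $n$ whose value, in lowest terms, has a denominator of $2^{\Omega(n)}$ bits. In these instances, every optimal Defender strategy with rational probabilities uses a probability whose denominator has $2^{\Omega(n)}$ bits.*

*Proof.* Apply the construction above to $n$ instructions $1\cdot1$, so that $\gamma=2^{-2^n}$. Output the set storing $w^+(1)$, take the last frame as coordinates, and apply Theorem 1. The value is $\alpha_0+\alpha_1 2^{-2^n}$, where $\alpha_0$ and $\alpha_1\ne0$ are rationals of polynomial length. For large $n$, its denominator is divisible by $2^{2^n-\mathrm{poly}(n)}$.

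Let $\sigma$ be optimal, and let $\mu$ be the distribution built in Lemma 3. By Lemmas 3 and 4, the value is the average of $(b_i+F_i(\mu))/\Lambda$ over $i=1,2$. The run defining $\mu$ ends after the placement and at most $L$ moves. Hence the value is a sum of terms, each a rational of polynomial length times at most $L+1$ probabilities of $\sigma$.

The power of $2$ in the denominator of a sum is at most the largest such power among its terms. So some probability has a denominator of at least $(2^n-\mathrm{poly}(n))/(L+1)$ bits. $\square$

## 7 Facing Three Types

**Theorem 4.** *For every fixed $K$ with $|K|=3$, BP($K$) belongs to PSPACE. For every fixed $k\ge4$, BP($\{k,k+1,k+2\}$) is PSPACE-hard with the uniform prior.*

In three dimensions a cut can multiply the number of vertices. We use this to hold an exponentially long truth table in one set, by recording which points of a parabola the set touches.

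### 7.1 Logic with Hulls and Cuts

A *frame* is now an affine coordinate system $(x,y,z)$ in which $x$ is an increasing function of $u_1$ alone and $z$ is an increasing function of $u_3$ alone. Cuts on $x$ and $z$ are therefore legal gates. Upward closure and positivity always refer to the original coordinates $u$.

A *test* for a set $S$ is a pair $(p,\lambda)$, where $\lambda$ is a positive affine function with $\lambda(p)=0$ and one of the following holds:

- $p\in S$ and $\lambda\ge0$ on $S$, in which case the outcome is *true*;
- $\lambda>0$ on $S$, in which case the outcome is *false*.

Let $g$ be $x$ or $z$ plus a constant, and write $[S;o;g]=\operatorname{conv}(S\cup{\uparrow}o)\cap\{g\ge0\}$. Two rules transform a test $(p,\lambda)$ for $S$ while preserving its outcome.

**Tilting.** If $g\ge0$ on $S$, $g(p)=0$ and $\beta\ge0$, then $(p,\lambda+\beta g)$ is a test for $S$. This is immediate from the definition.

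**Projecting.** If $\lambda(o)=0$ and $g(o)<0\le g(p)$, then $(p',\lambda)$ is a test for $[S;o;g]$, where $p'$ is the point of the segment $op$ with $g=0$. Indeed, $\lambda\ge0$ on the hull, and $p'$ belongs to the new set if $p\in S$. If $\lambda>0$ on $S$, positivity makes $o$ the only zero of $\lambda$ on the hull, and the cut removes it.

In a given frame, put
$$p_\theta=(\theta,\theta^2,0),\qquad\lambda_\theta=y-2\theta x+\theta^2.$$
Let $\varphi$ be a Boolean function on a set $I\subseteq[0,1]$. We say that $S$ *encodes* $\varphi$ if $z\ge0$ on $S$ and, for each $\theta\in I$, the pair $(p_\theta,\lambda_\theta)$ is a test for $S$ with outcome $\varphi(\theta)$.

**Lemma 6.** *Let $S$ encode $\varphi$ on $I$. Let $a\in[0,1]$ be rational, and let $I'\subseteq[0,1]$ satisfy $I'+a\subseteq I$. A constant number of gates produce a set encoding $\theta'\mapsto\varphi(\theta'+a)$ on $I'$ in the frame*
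$$(2x+4,\ \ 4y+36z+23,\ \ z+3/4).$$
*In particular, the new frame does not depend on $a$.*

*Proof.* Put $\eta=a^2+4(1-a)/3\in[0,4/3]$ and
$$o=(-2-a,\ \eta,\ -1),\qquad o'=(-3-a,\ \eta+2a,\ -1).$$
We build $S'=[S;o;x+1+a]$ and output $S''=[S';o';z+3/4]$.

Fix $\theta'\in I'$, and let $\theta=\theta'+a$ and $\rho=\theta+2+a\in[2,4]$. The number $\beta=\lambda_\theta(o)=\eta+2\theta(2+a)+\theta^2$ lies in $[0,9]$. Tilt $\lambda_\theta$ to $\lambda'=\lambda_\theta+\beta z$, which vanishes at $o$. Projecting gives a test $(p',\lambda')$ for $S'$, where
$$p'=o+\frac{p_\theta-o}{\rho}=\Big(-1-a,\ \ \eta+\frac{\theta^2-\eta}{\rho},\ \ -1+\frac1\rho\Big).$$

We have $\lambda'(o')=2(a+\theta)$. Tilt again, to $\lambda''=\lambda'+(a+\theta)(x+1+a)$, which vanishes at $o'$. Since $1/\rho\ge1/4$, projecting gives a test $(p'',\lambda'')$ for $S''$, where
$$p''=o'+\frac\rho4(p'-o')=\Big(\frac{\theta'}2-2,\ \ \frac{\theta'^2}4+1,\ \ -\frac34\Big).$$

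Finally, tilt by $(9-\beta)(z+3/4)$. The resulting function vanishes at $p''$ and has linear part $y-\theta'x+9z$. In the new frame, $p''$ is $p_{\theta'}$ and this function is $\lambda_{\theta'}/4$. The outcome is still $\varphi(\theta)$. $\square$

**Lemma 7.** *Let $S_1$ and $S_2$ encode $\varphi_1$ and $\varphi_2$ on $I$ in a common frame. Their hull encodes $\varphi_1\vee\varphi_2$ in that frame. A constant number of gates produce a set encoding $\varphi_1\wedge\varphi_2$ in the frame*
$$(2x,\ \ 2y+4z+5,\ \ z+3/2).$$

*Proof.* The first statement follows from the definition. For the second, let
$$S_1'=[S_1;(0,0,-2);z+1],\qquad S_2'=[S_2;(0,2,-4);z+2],$$
and output $S=\operatorname{conv}(S_1'\cup S_2')\cap\{z\ge-3/2\}$.

Fix $\theta\in I$, and put $\beta_1=\theta^2/2$ and $\beta_2=(2+\theta^2)/4$. Both are less than $1$. For $j=1,2$, tilting and projecting give a test $(p_j',\lambda_\theta+\beta_jz)$ for $S_j'$ with outcome $\varphi_j(\theta)$, where
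$$p_1'=(\theta/2,\ \theta^2/2,\ -1),\qquad p_2'=(\theta/2,\ \theta^2/2+1,\ -2).$$
Tilt the $j$-th test by $(1-\beta_j)(z+j)$. In both cases we obtain the same function,
$$\psi=y-2\theta x+z+1+\theta^2/2.$$
Since $1-\beta_j>0$, every zero of $\psi$ on $S_j'$ has $z=-j$.

The positive function $\psi'=\psi+(z+3/2)$ is nonnegative on $S$. A zero of $\psi'$ on $S$ has $z=-3/2$ and is a convex combination of zeros of $\psi$ on $S_1'$ and $S_2'$. Both sets must contribute, so both outcomes are true. Conversely, if both are true, $S$ contains the midpoint of $p_1'$ and $p_2'$, at which $\psi'$ vanishes. In the new frame this midpoint is $p_\theta$, and $2\psi'$ is $\lambda_\theta$. $\square$

### 7.2 PSPACE-Completeness

*Proof of Theorem 4.* For hardness, we reduce from subset-sum games.

*Mapping.* Divide all numbers by $1+a^*+\sum_j(a_j+a_j')$. Let $I_j\subseteq[0,1]$ be the set of possible sums after $j$ moves. For $\theta\in I_j$, let $\varphi_j(\theta)$ say that the existential player wins from that position. Then $\varphi_n(\theta)$ holds exactly when $\theta=a^*$, and
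$$\varphi_{j-1}(\theta)=\varphi_j(\theta+a_j)\ast\varphi_j(\theta+a_j'),$$
where $\ast$ is $\vee$ for an existential move and $\wedge$ for a universal one.

Start in the frame $(u_1,\ 3u_1+u_2+u_3,\ u_3)$, in which $\lambda_\theta$ is positive for all $\theta\in[0,1]$. Since $\lambda_\theta(p_{a^*})=(\theta-a^*)^2$, the input ${\uparrow}p_{a^*}$ encodes $\varphi_n$.

Given a set encoding $\varphi_j$, apply Lemma 6 to it with $a_j$ and with $a_j'$. The two results share a frame, so Lemma 7 combines them into a set encoding $\varphi_{j-1}$.

The circuit has $O(n)$ gates. Its constants have polynomial length, because every change of frame is one of two fixed rational affine maps. The sets $I_j$ are never computed.

*If.* If the existential player wins, the output contains $p_0$, so the minimum of $\lambda_0$ on it is $0$.

*Only if.* If she loses, $\lambda_0>0$ on the output. The minimum is attained, so it is positive. Hardness follows from Fact 2 and Observation 1.

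*Membership.* Let $R=k^*+1$. Each $\mathcal S(\xi)$ lies in ${\uparrow}0$ and contains ${\uparrow}(k^*,k^*,k^*)$. It is also closed under capping coordinates at $R$, because no loss exceeds $k^*$.

We intersect all sets with the box $[0,R]^3$. This commutes with the hulls of Lemma 1. Indeed, if a convex combination lies in the box, we can cap its points at $R$ and then raise them within the box until the original combination is restored. So the recursion can be run on full-dimensional polytopes.

Represent each polytope by its vertices and its facets, in homogeneous integer coordinates. To compute a hull, examine all triples of the given points and retain the supporting planes that they span. To compute an intersection, examine all triples of the given planes and retain the feasible points that they determine. Remove repetitions in both cases. The same procedures convert each representation into the other.

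These procedures use only counters and fixed-size determinants, so they run in space logarithmic in the length of their input. Each multiplies the length of the coordinates by at most a constant. By Euler's formula, each outputs at most twice as many items as it reads.

The whole computation is thus a sequence of polynomially many logarithmic-space passes, each appending one polytope to a table. Each pass multiplies the size of the table by at most a polynomial factor, so the table has length $2^{\mathrm{poly}}$. A last pass compares the threshold with the prior-weighted sum at each vertex of the final polytope.

We compose the passes in the standard way, recomputing each input bit when it is needed [5]. Each pass needs polynomial space, and there are polynomially many. $\square$

## 8 Without Exactness

The lower bounds depend on very small differences between payoffs. The next result shows that they cannot extend to inverse-polynomial additive error, unless the problems they start from are in P.

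**Proposition 1.** *For every fixed $K$, the value can be approximated within an additive $\epsilon$ in time polynomial in the input length and in $1/\epsilon$.*

*Proof.* Let $n$ be the number of states, and take the grid of step $\eta=1/\lceil n/\epsilon\rceil$ in $[0,k^*]^K$. Run the recursion of Lemma 1. At each state, replace the resulting intersection by the upward closure of the hull of its grid points. There are polynomially many grid points, and membership in each hull is a linear program.

Each intersection lies in ${\uparrow}0$, is upward closed, and is closed under capping at $k^*$. So one replacement loses at most $\eta$ in each coordinate. Hulls and intersections are monotone and commute with translations. By induction, the final set $\hat{\mathcal S}$ satisfies
$$\mathcal S+n\eta(1,\dots,1)\subseteq\hat{\mathcal S}\subseteq\mathcal S.$$
Minimizing the prior-weighted sum over $\hat{\mathcal S}$ gives the value within $n\eta\le\epsilon$. $\square$

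## 9 Conclusions and Future Research

Exact tractability of alarmed patrolling with a fixed number of attacks depends on that number being known. For consecutive types starting at any fixed $k\ge4$, two types give a problem equivalent to PosSLP and three give a PSPACE-complete one. An exact answer can be too long to write down even when the only doubt is between four and five attacks.

Two cases remain open. Our construction spends two resources on the bait and the home and at least two on a cluster, so it does not cover sets such as $\{2,3\}$ or $\{1,2,3\}$. Also, the polynomial-space algorithm relies on Euler's formula in three dimensions. We do not know whether the problem stays in PSPACE for four or more types.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $\mathcal D$ | Attacker and Defender |
| $\pi(t)$, $d(t)$ | Value and penetration time of target $t$ |
| $K$, $k^*$, $P$ | Set of types, largest type, prior |
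| $\ell_\kappa(\sigma)$ | Worst-case expected loss against type $\kappa$ |
| $\mathcal S$, $\mathcal S(\xi)$ | Guarantee sets of the game and of state $\xi$ |
| ${\uparrow}o$ | Vectors at least $o$ in every coordinate |
| $f(v)$, $F(\mu)$ | Label of a node, vector of optimal stopping values |
| $s$, $q$, $t^*$ | Home, hub, bait |
| $C_h$, $j_h$, $c_h$ | A cluster, its level, its arm length |
| $b_i$, $\Lambda$ | Base loss against type $\kappa_i$, value of the bait |
| $p_\theta$, $\lambda_\theta$ | Point of the parabola and its tangent function |
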